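# Characterizing Fixed-Point Count Mechanisms With a Single Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

A private count mechanism preserves a distribution when that distribution is a fixed point of its transition matrix. Kohli and Laskowski showed that all such mechanisms are built from vectors called $\epsilon$-scales. Their main theorem says that a representation by scales is extreme exactly when certain weighted differences of scales are linearly independent.

This study gives a short, self-contained proof of that theorem, for every $\epsilon>0$ and every target distribution. The decomposition into scales comes from one product formula. The independence criterion comes from one substitution, which settles both directions together. We also give short proofs of the guarantees for the greedy constructor and the cyclic Laplace mechanism of the same authors.

**Keywords:** Differential Privacy, Count Mechanisms, Fixed Points, Convex Polytopes, Extreme Points

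## 1 Introduction

Statistical agencies often publish one count for each of $N$ categories, such as the number of patients at each clinic. Some readers want the count for a particular clinic. Others want the *distribution of counts*, which records the fraction of clinics with no patients, with one patient, and so on. Independent noise can keep each count roughly right while biasing this distribution.

### 1.1 Count Mechanisms With a Fixed Point

Suppose counts lie in $\{0,\dots,n-1\}$. A *count mechanism* is an $n\times n$ stochastic matrix $T$ that reports $j$ with probability $t_{i,j}$ when the true count is $i$. Kohli and Laskowski [8] control the bias in two stages. They compute a private estimate $z$ of the distribution of counts, and then choose a private mechanism satisfying $zT=z$.

The admissible mechanisms form a polytope $F$. A linear measure of error is minimized at an extreme point of $F$, so one wants to know what these points look like. The central result of [8] describes them through a second polytope $R_F$, whose points record how the columns of a mechanism are assembled from scales.

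### 1.2 Summary of Contributions

The theorems below are due to Kohli and Laskowski. Our contribution is the proofs, which use no result of [8].

**Structure Theorem.** Theorem 1 is the main result. It comprises Theorems 3 and 4, Proposition 1 and Corollary 2 of [8]. The original proof has two substantial parts, and we replace each with an identity.

- To decompose a column into scales, [8] proves a rank lemma for the privacy constraints and then determines the vertices of an auxiliary polytope. We write the column directly as the expectation of a vector of random products.
- To characterize extreme points, [8] introduces movement matrices and translates between them and linear dependencies, with a separate computation in each direction. We solve each fixed-point equation for one variable. The weighted differences of scales are then the coefficients of the one remaining vector equation.

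**Constructor Algorithm.** Theorem 2 says that the greedy constructor efficiently finds an extreme point of $F$. The original proof of extremality uses a chain of subpolytopes, their projections, and a case analysis of diagonal entries. Ours only tracks which privacy constraints bind.

**Distribution Privatizer.** Theorem 3 says that the cyclic Laplace mechanism is private. We prove it by shifting one noise variable, without computing an output density.

**Organization of Paper:** Section 2 reviews earlier work. Section 3 states the structure theorem, and Sections 4 and 5 state the two companion results. Section 6 concludes. The proofs are in Appendices A–C, and Appendix A contains the whole proof of the main result.

## 2 Related Works

Differential privacy and the Laplace mechanism are due to Dwork et al. [4]. Kuo et al. [9] showed that the cumulative histogram of counts has sensitivity one. Our proof of Theorem 3 rests on the same observation, and turns the informal masking explanation in [8, Section 3] into a direct argument.

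Several authors study extreme private mechanisms without a fixed point. Ghosh et al. [5] analyze count mechanisms through their binding constraints. Kairouz et al. [7] and Holohan et al. [6] treat local privacy, where Amorino and Gloter [1] factor mechanisms through the corners of a box. Schmutte and Yoder [10] work with a polytope of private posteriors. Xu and Zhao [11] describe its vertices for any connected adjacency graph, and scales correspond to the case of a path. Our product formula is ordinary multilinear interpolation on a box, applied to the ratios of consecutive entries.

The closest work is [8], which contains the only earlier proof of Theorem 1 that we know. We keep two of its elementary steps: the second argument given there for lifting extreme points, and the use of a small perturbation to test extremality.

Our linear algebra has classical sources. The perturbation test is the usual description of basic feasible solutions [2, Chapter 2], and we reprove it in two sentences. Eliminating one variable from each group of prescribed total is the key-variable device of Dantzig and Van Slyke [3]. The resulting bound on the support is a dimension count of Shapley–Folkman type; compare Zhou [12].

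## 3 Describing Mechanisms With Scales

### 3.1 Mathematical Formulation

Fix $n\ge2$ and $\epsilon>0$, and put $\lambda=e^\epsilon$. Fix a probability row vector $z$ of length $n$, possibly with zero entries, and let $\mathcal P=\{j:z_j>0\}$. Indices start at $0$. We write $T_j$ for column $j$ of $T$, $\mathbf 1$ for the all-ones column of length $n$, and $ex(\cdot)$ for the set of extreme points.

**Definition 1.** For $0\le i\le n-2$, the two *slacks at $i$* are the linear forms
$$v\mapsto\lambda v_i-v_{i+1}\qquad\text{and}\qquad v\mapsto\lambda v_{i+1}-v_i$$
on $\mathbb R^n$. Let $K$ be the convex cone on which all slacks are non-negative.

A count mechanism is $\epsilon$-differentially private when its columns lie in $K$. The private mechanisms with fixed point $z$ therefore form the polytope
$$F=\{T\in\mathbb R^{n\times n}:\ T_j\in K\text{ for all }j,\ \ T\mathbf 1=\mathbf 1,\ \ zT=z\}.$$

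Adjacent entries $\alpha,\beta$ of a vector in $K$ satisfy $\alpha\le\lambda\beta\le\lambda^2\alpha$. So they are non-negative, and if one is zero then both are. This gives the following.

**Observation 1.** A vector $v\in K$ is either zero or strictly positive. In particular, $zv=0$ forces $v=0$.

### 3.2 Generating Columns From $\epsilon$-Scales

**Definition 2.** An *$\epsilon$-scale* is a probability column vector $s$ with $s_{i+1}/s_i\in\{\lambda,\lambda^{-1}\}$ for $0\le i\le n-2$. There are $k=2^{n-1}$ scales. Let $\Psi$ be the $n\times k$ matrix listing them in any fixed order.

Intuitively, each ratio of consecutive entries in a private column is an average of a step up and a step down. If the steps are chosen independently, the averages multiply and reproduce the column.

**Lemma 1.** *$K$ is the set of conic combinations of $\epsilon$-scales.*

### 3.3 Characterizing Extreme Representations

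**Definition 3.** The *representation polytope* is
$$R_F=\{B\in\mathbb R_{\ge0}^{k\times n}:\ \Psi B\mathbf 1=\mathbf 1,\ \ z\Psi B=z\}.$$

This set is bounded, because the first equation makes the entries of $B$ sum to $n$. Scales are strictly positive, so we may renormalize them as
$$\sigma_u=\Psi_u/(z\Psi_u),\qquad\text{which gives } z\sigma_u=1.$$

**Definition 4.** Let $B\in R_F$ have support $S=\{(u,j):b_{u,j}>0\}$. The *anchor* $a(j)$ of a non-zero column $j$ is the least $u$ with $(u,j)\in S$. Put $S'=\{(u,j)\in S:u\ne a(j)\}$. The matrix $B$ is *$\Psi$-affinely simplified* if the family
$$\big(\sigma_u-\sigma_{a(j)}\big)_{(u,j)\in S'}$$
is linearly independent.

Repeated vectors are counted with multiplicity, so this family is exactly the multiset $\uplus_jH(B_j)$ of [8, Definition 8].

**Theorem 1** (Kohli and Laskowski [8])**.**

- *(a) The linear map $B\mapsto\Psi B$ sends $R_F$ onto $F$.*
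- *(b) Every $T\in ex(F)$ equals $\Psi B$ for some $B\in ex(R_F)$.*
- *(c) A matrix $B\in R_F$ lies in $ex(R_F)$ if and only if it is $\Psi$-affinely simplified.*
- *(d) Every $B\in ex(R_F)$ has between $|\mathcal P|$ and $|\mathcal P|+n-1$ positive entries, inclusive.*

To see why differences appear in (c), think of column $j$ as dividing a total weight $z_j$ among the vectors $\sigma_u$. Start with all of that weight on the anchor. Moving one unit from the anchor to $\sigma_u$ changes the vector of row sums by $\sigma_u-\sigma_{a(j)}$. The representation is extreme when only one choice of such transfers within $S$ makes every row sum equal to one.

The same proof covers mechanisms without a fixed point [8, Theorem 11].

**Proposition 1.** *Let $R_U=\{B\in\mathbb R_{\ge0}^{k\times n}:\Psi B\mathbf 1=\mathbf 1\}$. A matrix $B\in R_U$ with support $S$ lies in $ex(R_U)$ if and only if the family $(\Psi_u)_{(u,j)\in S}$ is linearly independent.*

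## 4 Constructor Algorithm

The greedy constructor of [8] fills one column at a time with scales. It is convenient to describe it through binding constraints.

**Definition 5.** A vector $v\in\mathbb R^n$ is *tight at $i$* if a slack at $i$ vanishes on $v$, that is, if $v_{i+1}=\lambda^{\pm1}v_i$.

Below, $r$ and $c$ record what the rows and columns still lack. The *column selector* $\kappa$ is any rule that returns an index $j$ with $c_j>0$.

> **Algorithm 1** (Algorithm 1 of [8], restated).
>
> Set $A=0$, $r=\mathbf 1$ and $c=z$. While $c\ne0$, let $\kappa$ select a column $j$, and repeat the following *pass* until $c_j=0$.
>
> 1. Form a scale $s$. Where $r$ is tight at $i$, take $s_{i+1}/s_i=r_{i+1}/r_i$. Elsewhere take the default ratio, which is $\lambda$ for $i<j$ and $\lambda^{-1}$ for $i\ge j$.
> 2. Let $q$ be the largest number with $q\,zs\le c_j$ and $r-qs\in K$.
> 3. Set $A_j\leftarrow A_j+qs$, $\ r\leftarrow r-qs$ and $c_j\leftarrow c_j-q\,zs$.
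>
> Return $A$.

**Theorem 2** ([8, Theorems 5 and 6])**.** *Algorithm 1 returns a point of $ex(F)$ after at most $|\mathcal P|+n-1$ passes. If a call to $\kappa$ costs $\mathcal O(\tau)$, the algorithm uses $\mathcal O(\max\{\tau n,n^2\})$ operations.*

The idea is that, when a column is finished, at every position either that column or the remainder $r$ is tight. This leaves no room to perturb the column.

## 5 Privatizing the Distribution

Let $d\in\{0,\dots,n-1\}^N$ be a table of counts, and let $\zeta_i$ be the fraction of its entries equal to $i$. Two tables are *neighbors* if they differ in a single entry, by one. A randomized algorithm is *$\epsilon$-differentially private* if passing to a neighbor multiplies the probability of any measurable set of outputs by at most $e^\epsilon$.

**Definition 6.** The *cyclic Laplace mechanism* of [8] draws independent Laplace variables $L_0,\dots,L_{n-1}$ of scale $1/(N\epsilon)$. It releases $\zeta_i+L_i-L_{i+1}$ for each $i$, with indices modulo $n$.

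**Theorem 3** ([8, Theorem 1])**.** *The cyclic Laplace mechanism is $\epsilon$-differentially private.*

## 6 Discussion

The proof of Theorem 1 separates the roles of privacy and of the fixed point. The form of the privacy constraints matters only in Lemma 1, which uses the fact that counts lie on a path and so their ratios can be chosen independently. The proofs of (b)–(d) use only that the columns of $\Psi$ are positive probability vectors. They therefore apply to any cone generated by finitely many such vectors.

Our proof of Theorem 2 bypasses the maximality of diagonal entries established in [8, Lemma 5], and does not recover it. It also never uses the particular default ratios. Any defaults in $\{\lambda,\lambda^{-1}\}$ that stay fixed while a column is filled give an extreme point, and one may ask which choice gives the least count error.

## References

[1] C. Amorino and A. Gloter. Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769, 2025.

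[2] D. Bertsimas and J. N. Tsitsiklis. *Introduction to Linear Optimization.* Athena Scientific, 1997.

[3] G. B. Dantzig and R. M. Van Slyke. Generalized upper bounding techniques. *Journal of Computer and System Sciences* 1:213–226, 1967.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 2006.

[5] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing* 41(6):1673–1693, 2012.

[6] N. Holohan, D. J. Leith, and O. Mason. Extreme points of the local differential privacy polytope. *Linear Algebra and its Applications* 534:78–96, 2017.

[7] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research* 17, 2016.

[8] N. Kohli and P. Laskowski. Preserving target distributions with differentially private count mechanisms. arXiv:2604.01468, 2026.

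[9] Y.-H. Kuo, C.-C. Chiu, D. Kifer, M. Hay, and A. Machanavajjhala. Differentially private hierarchical count-of-counts histograms. *Proceedings of the VLDB Endowment* 11:1509–1521, 2018.

[10] I. M. Schmutte and N. Yoder. Information design for differential privacy. arXiv:2202.05452, 2022.

[11] Z. Xu and W. Zhao. Privacy structure and Blackwell frontier. arXiv:2511.10226, 2025.

[12] L. Zhou. A simple proof of the Shapley–Folkman theorem. *Economic Theory* 3:371–372, 1993.

## Appendix

## A Proofs and Other Details from Section 3

**Proof of Lemma 1.** The convex cone $K$ contains every scale, hence every conic combination of scales. Conversely, let $v\in K$ be non-zero, and so strictly positive. Each ratio $v_{i+1}/v_i$ lies in $[\lambda^{-1},\lambda]$, so it is the mean of a random variable $X_i$ with values in $\{\lambda^{-1},\lambda\}$. Taking the $X_i$ independent gives
$$v=v_0\,\mathbb E\big[(1,\ X_0,\ X_0X_1,\ \dots,\ X_0X_1\cdots X_{n-2})^\top\big].\tag{1}$$
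Every value of the random vector is a positive multiple of a scale. ∎

**Proof of Theorem 1.**

**(a)** By Lemma 1, the matrices with all columns in $K$ are exactly the matrices $T=\Psi B$ with $B\ge0$. The two equations defining $F$ are then the two equations defining $R_F$.

**(b)** By (a), $T$ has a preimage in the polytope $R_F$. Write this preimage as a convex combination of extreme points, with positive weights. Their images lie in $F$ and average to the extreme point $T$, so each image equals $T$.

**(c)** Put $x_{u,j}=(z\Psi_u)\,b_{u,j}$, so that $\Psi B_j=\sum_ux_{u,j}\sigma_u$. This positive rescaling of coordinates preserves supports and extreme points. Since $z\sigma_u=1$, it carries $R_F$ onto the set of non-negative solutions $y$ of
$$\sum_u y_{u,j}=z_j\quad\text{for every }j,\tag{2}$$
$$\sum_{u,j}y_{u,j}\,\sigma_u=\mathbf 1.\tag{3}$$
Call a real solution of (2)–(3), with entries of any sign, an *$S$-solution* if it vanishes outside $S$.

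The point $x$ is extreme if and only if it is the only $S$-solution. Indeed, if $x$ is a proper convex combination of two distinct non-negative solutions, then both vanish outside $S$. Conversely, if $y\ne x$ is an $S$-solution, then $x\pm\delta(y-x)$ are distinct non-negative solutions for small $\delta>0$, because $x$ is positive on $S$.

By (2), the non-zero columns of $x$ are those in $\mathcal P$. So for $y$ vanishing outside $S$, equation (2) is automatic when $j\notin\mathcal P$, and when $j\in\mathcal P$ it just determines the anchor entry:
$$y_{a(j),j}=z_j-\sum_{u\ne a(j)}y_{u,j}.$$
Substituting this into (3) gives
$$\sum_{(u,j)\in S'}y_{u,j}\,\big(\sigma_u-\sigma_{a(j)}\big)=\mathbf 1-\sum_{j\in\mathcal P}z_j\,\sigma_{a(j)}.\tag{4}$$
Thus $S$-solutions correspond bijectively to solutions of (4), and $x$ supplies one. A solvable linear system has a unique solution exactly when its coefficient vectors are linearly independent. For (4), this is Definition 4.

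**(d)** We have $|S|=|\mathcal P|+|S'|$. By (c), the $|S'|$ coefficient vectors in (4) are independent. They lie in the hyperplane $\{h:zh=0\}$, so $0\le|S'|\le n-1$. ∎

**Proof of Proposition 1.** Omit (2) from the first two paragraphs of the proof of (c). They show that $B$ is extreme exactly when (3) has only one solution vanishing outside $S$. This holds exactly when $(\sigma_u)_{(u,j)\in S}$ is independent, and each $\sigma_u$ is a positive multiple of $\Psi_u$. ∎

**Example 1.** Equation (4) also computes an extreme point from its support. Take $n=3$, $\lambda=2$ and $z$ uniform, with $\Psi_1=\frac15(2,1,2)^\top$ and $\Psi_2=\frac14(1,2,1)^\top$. Let column $0$ use $\Psi_1$, column $1$ use $\Psi_2$, and column $2$ use both. Then (4) reads
$$y_{2,2}\cdot\tfrac9{20}(-1,2,-1)^\top=\tfrac1{20}(-1,2,-1)^\top.$$
Hence $y_{2,2}=\frac19$ and $y_{1,2}=\frac29$. Undoing the rescaling gives $b_{2,2}=\frac13$, $b_{1,2}=\frac23$ and $b_{1,0}=b_{2,1}=1$. This is the extreme point $B^{(1)}$ that [8, Example 1] finds by vertex enumeration.

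## B Proof from Section 4

**Proof of Theorem 2.**

**Step 1:** *The algorithm halts in $F$ within the stated time.* The initial state satisfies, and every pass preserves, the conditions
$$r\in K,\qquad A_j\in K\text{ for all }j,\qquad c\ge0,\qquad A\mathbf 1+r=\mathbf 1,\qquad zA+c=z.$$
They imply $zr=c\mathbf 1$. By Observation 1, $r$ is strictly positive while $c\ne0$, so $s$ is well defined. Likewise $r=0$ once $c=0$, so any output lies in $F$.

The number $q$ is the minimum of $c_j/(zs)$ and the ratios $\ell(r)/\ell(s)$, over slacks $\ell$ with $\ell(s)>0$. So $q\ge0$, and a pass takes $\mathcal O(n)$ operations. By the choice of $s$, a slack that vanishes on $r$ also vanishes on $s$, and therefore vanishes on $r$ from then on. Each pass thus finishes a column or makes a new slack vanish on $r$.

While $r\neq0$, at most $|\mathcal P|-1$ columns have been finished, and at most one slack vanishes on $r$ at each of the $n-1$ positions. So at most $|\mathcal P|+n-2$ passes end with $r\ne0$, and there are at most $|\mathcal P|+n-1$ passes in all. The selector is called $|\mathcal P|\le n$ times, which gives the runtime.

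**Step 2:** *The output $A$ is extreme.* For $j\in\mathcal P$, let $r^j$ be the value of $r$ when column $j$ is finished. Then
$$\text{at every }i,\text{ at least one of }A_j\text{ and }r^j\text{ is tight.}\tag{5}$$
Indeed, if $r^j$ is not tight at $i$, then no earlier value of $r$ was tight at $i$. All scales added to column $j$ then have the same default ratio at $i$, and so does $A_j$.

Suppose $A\pm D\in F$. We must show that $D=0$. Columns outside $\mathcal P$ vanish throughout $F$ by Observation 1, so $D$ vanishes there. Treat the columns $j\in\mathcal P$ in the order they were filled, and assume inductively that $D$ vanishes on the earlier ones. Since rows sum to one, the later columns of $A\pm D$ add up to $r^j\mp D_j$. Hence
$$A_j\pm D_j\in K\qquad\text{and}\qquad r^j\pm D_j\in K.$$
If $w\pm D_j\in K$ and a slack $\ell$ vanishes on $w$, then $\pm\ell(D_j)\ge0$, so $\ell(D_j)=0$. By (5), $D_j$ is therefore tight at every $i$, which makes it a real multiple of a scale. Since $zD_j=0$, that multiple is zero. ∎

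## C Proof from Section 5

**Proof of Theorem 3.** Define a linear map $\Phi$ by $\Phi(l)_i=l_i-l_{i+1}$, with indices modulo $n$. The output on $d$ is $\zeta+\Phi(L)$. Suppose $d'$ is obtained from $d$ by raising one count from $f$ to $f+1$. Write $\mathbf e_i$ for the standard basis vectors, and put $t=\mathbf e_{f+1}/N$. Then
$$\zeta'-\zeta=(\mathbf e_{f+1}-\mathbf e_f)/N=\Phi(t),$$
so the output on $d'$ is $\zeta+\Phi(L+t)$.

The density of $L$ is proportional to $\exp(-N\epsilon\|l\|_1)$, and $\|t\|_1=1/N$. By the triangle inequality, the densities of $L$ and $L+t$ are everywhere within a factor $e^\epsilon$ of each other. For any measurable set $\Theta$, integrating over $\{l:\zeta+\Phi(l)\in\Theta\}$ gives the privacy inequality in both directions. ∎
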